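\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proofof}[1]{\noindent{\bf Proof of #1:}}{\qed\medskip}
\renewcommand{\labelenumi}{\emph{\roman{enumi})}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\xmin}{x_{\mathrm{min}}}
\newcommand{\xmax}{x_{\mathrm{max}}}
\newcommand{\Pin}{P(h \mbox{ is inactive})}
\newcommand{\Psa}{P(h \mbox{ is semi-active})}
\newcommand{\remarkend}{\hfill$\blacktriangleleft$}
\DeclareMathOperator{\co}{co}

\begin{document}
\title{A Short Look at the Sign of the Initial Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A randomly initialized ReLU neuron may vanish on all samples, or it may stay in its linear regime on all of them. For one-dimensional data, Steinwart determined the bias distributions that rule out each of these two states. In this note we prove his theorem in a few lines, by fixing the bias and comparing signs. We then show that the same argument works in every dimension and needs no continuity assumption.
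\end{abstract}

\section{Introduction}

A hidden neuron of a ReLU network can only act non-linearly on the training data if its kink passes between the samples. Whether this happens at the start of training depends on the distributions from which the parameters are drawn. The main theorem of Steinwart on this question, \cite[Theorem 2.8]{St19}, concerns one-dimensional data whose range contains the origin. Under mild assumptions, it says that inactive neurons are avoided exactly by positive biases, and semi-active neurons exactly by negative biases. The goal of this note is a simpler proof of this result.

Let us first make these notions precise. We consider samples $D=(x_1,\dots,x_n)$ in $\R^d$ and a neuron $h(x)=\max\{0,\langle a,x\rangle+b\}$ with weight $a\in\R^d\setminus\{0\}$ and bias $b\in\R$. Its pre-activations are
\[
 z_j := \langle a,x_j\rangle+b\, ,\qquad\qquad j=1,\dots,n.
\]
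As in \cite[Definition 3.1]{St19}, the neuron is called
\begin{itemize}
 \item \emph{inactive}, if no $z_j$ is positive;
 \item \emph{semi-active}, if some $z_j$ is positive and none is negative;
 \item \emph{fully active}, if both signs occur among the $z_j$.
\end{itemize}

The proof in \cite{St19} goes through the distribution function of $b/a$. This function is split into two parts according to the sign of $a$, and the probabilities of the three states are expressed by these parts \cite[Lemma 2.7]{St19}. The parts are then written as integrals over the weight \cite[Proposition A.1]{St19} and estimated separately, with cut-offs that depend on the end points of the data. We are not aware of another proof. Related computations for specific distributions can be found in \cite{ShKa19}, which gives the probability of a dead neuron for normal and spherical initializations, and in \cite{SaEtAl20}, which gives the distribution of the kinks for normal and uniform ones.

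Our proof fixes the bias instead of the weight. For $b\neq0$, \emph{some} $z_j$ always has the sign of $b$, and with positive probability \emph{all} of them do. Integrating over $b$ then gives both equivalences at once. No probability has to be computed or estimated, and the sign of the weight plays no role. The two observations are familiar on their own. That small weights and a negative bias switch a neuron off underlies the estimates in \cite{St19}, is mentioned in \cite[Section 3.3.1]{Ji19}, and is used for uniform initializations in the proof of \cite[Theorem 3.1]{VaYeSh21}. Testing at a single input that a neuron is alive is the idea behind the lower bound in \cite[Section 4]{RiRu20}. Our contribution is to notice that these observations suffice for the entire theorem.

In Section \ref{sec:one} we state the theorem and its companion \cite[Theorem 2.9]{St19}. In Section \ref{sec:general} we turn to arbitrary dimensions and bias distributions. Section \ref{sec:proofs} contains the proofs, which use no result of \cite{St19}.

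\section{The basic case: One-dimensional data}\label{sec:one}

Throughout this section we have $d=1$, and $\xmin$ and $\xmax$ denote the smallest and the largest sample. We fix probability measures $P_a$ and $P_b$ on $\R$ with $P_a(\{0\})=0$ and draw $(a,b)$ from $P:=P_a\otimes P_b$. In the networks of \cite{St19}, every hidden neuron is initialized with this distribution, and its state does not depend on the other parameters. It therefore suffices to consider one neuron.

For $d=1$, \cite[Definition 2.3]{St19} describes the states by the \emph{knot} $x^*:=-b/a$. To compare the two descriptions, we note that $z_j=a(x_j-x^*)$ gives
\begin{align}
 \mbox{no $z_j$ is positive} &\iff (a>0,\ x^*\geq\xmax)\ \mbox{ or }\ (a<0,\ x^*\leq\xmin)\, ,\label{knot-in}\\
 \mbox{no $z_j$ is negative} &\iff (a>0,\ x^*\leq\xmin)\ \mbox{ or }\ (a<0,\ x^*\geq\xmax)\, .\label{knot-sa}
\end{align}
In that definition, the right side of \eqref{knot-in} defines inactive neurons, and the right side of \eqref{knot-sa} together with $\xmin<\xmax$ defines semi-active neurons. If $\xmin<\xmax$, the $z_j$ cannot all vanish, and so the two descriptions agree. The remaining case is discussed in Remark \ref{rem:degenerate}.

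We can now state the main result, which is \cite[Theorem 2.8]{St19}.

\begin{theorem}\label{thm:main}
Suppose that $\xmin\leq0\leq\xmax$, that $P_a((-\e,\e))>0$ for every $\e>0$, and that $b/a$ has a continuous distribution function. Consider the conditions
\begin{enumerate}
 \item $P_b((0,\infty))=1$,
 \item $\Pin=0$,
 \item $P_b((-\infty,0))=1$,
 \item $\Psa=0$.
\end{enumerate}
Then i) is equivalent to ii), and iii) is equivalent to iv).
\end{theorem}

\begin{remark}[All samples at the origin]\label{rem:degenerate}
If $\xmin=\xmax=0$, the two definitions in \cite{St19} differ. By \cite[Definition 3.1]{St19}, which we follow, $h$ is then semi-active exactly if $b>0$. By the wording of \cite[Definition 2.3]{St19}, it is never semi-active. Under the latter reading the first equivalence is unaffected and \emph{iii)} $\Rightarrow$ \emph{iv)} is trivial, but \emph{iv)} $\Rightarrow$ \emph{iii)} is false for this data set, as $a\sim\mathcal N(0,1)$ and $b=1$ show. Theorem \ref{thm:main} thus covers every case in which the original statement is true, under either reading.
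\remarkend
\end{remark}

Fixing the bias also gives a short proof of \cite[Theorem 2.9]{St19}, which tells us when the knot can fall outside the range of the data.

\begin{theorem}\label{thm:knots}
Suppose that $\xmin\leq0\leq\xmax$, and that $P_a((-\e,0))>0$ and $P_a((0,\e))>0$ for every $\e>0$. Then each of the events $\{x^*>\xmax\}$ and $\{x^*<\xmin\}$ has positive probability if and only if $P_b(\{0\})<1$. If $\xmin<0<\xmax$, the same holds for $\{x^*\geq\xmax\}$ and $\{x^*\leq\xmin\}$.
\end{theorem}

\section{The general case: Arbitrary dimensions and biases}\label{sec:general}

Now let $d\geq1$ and $P:=Q\otimes P_b$, where $Q$ is a probability measure on $\R^d$ with $Q(\{0\})=0$. The choice in \cite{St19} is $Q=P_a^d$, but we do not need independent coordinates. We write $\co D$ for the convex hull of the samples, and
\begin{align*}
 D^\star &:= \{a\in\R^d: \langle a,x_j\rangle\geq0 \mbox{ for all } j\}\, ,\\
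 D^\perp &:= \{a\in\R^d: \langle a,x_j\rangle=0 \mbox{ for all } j\}\, .
\end{align*}
In \cite[Remark 3.10]{St19} it is mentioned without proof that Theorem \ref{thm:main} carries over to data with $0\in\co D$. The next theorem provides this extension and also removes the continuity assumption.

\begin{theorem}\label{thm:general}
Suppose that $0\in\co D$ and that every open ball around $0$ has positive $Q$-measure. Then, for every probability measure $P_b$ on $\R$, we have:
\begin{enumerate}
 \item $\Pin=0$ if and only if
 \[
  P_b((-\infty,0))=0 \qquad\mbox{and}\qquad P_b(\{0\})\cdot Q(-D^\star)=0\, .
 \]
 \item $\Psa=0$ if and only if
 \[
  P_b((0,\infty))=0 \qquad\mbox{and}\qquad P_b(\{0\})\cdot Q(D^\star\setminus D^\perp)=0\, .
 \]
\end{enumerate}
\end{theorem}

For example, if $d=1$ and $\xmin<0<\xmax$, then $D^\star=\{0\}$. In this case inactive neurons are avoided exactly if $b\geq0$ almost surely, and semi-active neurons exactly if $b\leq0$ almost surely.

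The assumption $0\in\co D$ is restrictive for deeper layers, whose inputs lie in $[0,\infty)^d$, since there it requires a sample to equal $0$, see again \cite[Remark 3.10]{St19}. Our last result shows that without it, no choice of $P_b$ avoids either state if the weights are, for instance, independent and normally distributed.

\begin{proposition}\label{prop:outside}
Suppose that $0\notin\co D$ and that every non-empty open set has positive $Q$-measure. Then $\Pin>0$ and $\Psa>0$ for every $P_b$.
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section \ref{sec:one}}

\begin{proofof}{Theorem \ref{thm:main}}
Fix $b$, draw $a$ from $P_a$, and let $p(b)$ and $q(b)$ be the probabilities that $h$ is inactive and semi-active, respectively. For $b\neq0$ we observe:
\begin{itemize}
 \item[(A)] \emph{Some $z_j$ has the sign of $b$.} Indeed, $b$ is the value of $x\mapsto ax+b$ at $0\in[\xmin,\xmax]$, and hence $\min_j z_j\leq b\leq\max_j z_j$.
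 \item[(B)] \emph{With positive probability, every $z_j$ has the sign of $b$.} Indeed, this holds on $\{a: |a|\max_j|x_j|<|b|\}$, which is a neighborhood of $0$.
\end{itemize}
By the definition of the states, (A) gives the equalities and (B) the inequalities in
\begin{equation}\label{signs}
 p(b)=0<q(b)\quad\mbox{if } b>0\, ,\qquad\qquad q(b)=0<p(b)\quad\mbox{if } b<0\, .
\end{equation}
Moreover, continuity gives $P_b(\{0\})=P(b/a=0)=0$. By Fubini's theorem,
\begin{equation}\label{fubini}
 \Pin=\int p\,dP_b\, ,\qquad\quad \Psa=\int q\,dP_b\, .
\end{equation}
A non-negative function has integral zero exactly if it vanishes almost surely. By \eqref{signs}, this means $b>0$ almost surely for the first integral, and $b<0$ almost surely for the second.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:knots}}
For fixed $b\neq0$, the knot $-b/a$ tends to $+\infty$ as $a$ approaches $0$ from one side, and to $-\infty$ from the other. Hence each of the four events has positive $P_a$-probability. For $b=0$ we have $x^*=0$, which excludes the first two events, and also the last two if $\xmin<0<\xmax$. Integrating over $b$ gives the assertions.
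\end{proofof}

\subsection{Proofs for Section \ref{sec:general}}

We define $p$ and $q$ as before, with $Q$ in place of $P_a$, so that \eqref{fubini} still holds.

\medskip
\begin{proofof}{Theorem \ref{thm:general}}
If $0=\sum_j\lambda_jx_j$ is a convex combination, then $b=\sum_j\lambda_jz_j$, which gives (A). The bound $|z_j-b|\leq\|a\|_2\|x_j\|_2$ gives (B). Consequently, \eqref{signs} holds. In addition, the definition of the states shows $p(0)=Q(-D^\star)$ and $q(0)=Q(D^\star\setminus D^\perp)$. The conditions in \emph{i)} and \emph{ii)} therefore say precisely that $p$, respectively $q$, vanishes $P_b$-almost surely. Now apply \eqref{fubini}.
\end{proofof}

The formulas for $p(0)$ and $q(0)$ hold for all $D$ and $Q$, and they come from the proof of \cite[Theorem 3.7]{St19}. That theorem follows from them: if $Q$ is symmetric with a Lebesgue density and some $x_j\neq0$, then the proper subspace $D^\perp$ is a null set, and so $p(0)=q(0)=Q(D^\star)$.

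\medskip
\begin{proofof}{Proposition \ref{prop:outside}}
Let $v\neq0$ be the point of the compact set $\co D$ that is closest to the origin. The derivative of $t\mapsto\|v+t(x_j-v)\|_2^2$ at $t=0$ is non-negative, that is, $\langle v,x_j\rangle\geq\|v\|_2^2>0$ for all $j$. For fixed $b\in\R$, the open sets
\[
 \{a: z_j<0 \mbox{ for all } j\} \qquad\mbox{and}\qquad \{a: z_j>0 \mbox{ for all } j\}
\]
thus contain $-tv$ and $tv$, respectively, once $t$ is large. Hence $p(b)>0$ and $q(b)>0$ for every $b$, and \eqref{fubini} gives the assertion.
\end{proofof}

\end{document}
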